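# Critical stimuli and phase resetting in strongly 2-cooperative feedback loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz, Giordano and Margaliot described an explicit set of states from which a strongly 2-cooperative system with an unstable equilibrium settles into an oscillation. We ask in how many ways a stimulus can knock the system out of this oscillation for good. We consider negative feedback loops of any length $n\ge3$ with uniform Jacobian bounds, at least one irreversible step, bounded solutions, and a unique, nondegenerate equilibrium with at least two unstable eigenvalues. Every stimulus that respects the sign pattern has at most one critical phase, and if it has none, it resets the oscillator with Winfree type 0 or 1. For each species that acts on only one other species, there are exactly two critical pairs of phase and dose, one with a positive and one with a negative dose. This holds for instantaneous kicks, whose critical phases follow the order of the loop, and for log-concave pulses shorter than an explicit bound. A species with two targets can have any odd number of critical positive doses. We apply the results to the Goodwin and Field–Noyes models, at any distance from the Hopf bifurcation.

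## 1. Introduction

In a 2-cooperative system, two solutions whose difference has at most one sign variation keep this property at all later times (Weiss and Margaliot, 2021). The class includes the monotone negative feedback loops of Mallet-Paret and Smith (1990), and with them many models of biochemical clocks. For 3-dimensional strongly 2-cooperative systems in a box, with a unique unstable equilibrium at which the Jacobian determinant is negative, Katz, Giordano and Margaliot (2024) proved that every non-constant solution starting in six of the eight orthants around the equilibrium converges to a periodic orbit. They later treated arbitrary dimension (Katz et al., 2025).

The two remaining orthants contain exceptional states, from which the oscillation never starts. These states are rare, but experiments are designed to find them. Winfree showed that a stimulus of the right strength, given at the right phase, can stop a biological clock. He also classified stimuli by their *type*, the degree of the map from old phase to new phase. The types familiar from experiments are 1, for weak stimuli, and 0, for strong ones (Winfree, 2001).

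Topological arguments show that a change of type forces a critical stimulus to exist (Guckenheimer, 1975; Kawato and Suzuki, 1978). They do not bound the number of critical stimuli. Nor do they exclude other types when $n\geq 3$, since a closed curve in $\mathbb R^3$ can wind around a line any number of times. Near a Hopf bifurcation, the linear approximation gives one quenching phase and dose for a generic added species. This is the basis of the experiments of Hynne and Sørensen (1987) on the Belousov–Zhabotinskii reaction. Lee et al. (2025) describe resetting near a critical stimulus for planar systems. We know of no global count of critical stimuli for nonlinear feedback loops with three or more species.

This paper gives such a count. It requires neither uniqueness nor stability of the periodic orbit. The proof has three ingredients: (1) planar projections of periodic orbits, following Mallet-Paret and Smith (1990); (2) a description of the exceptional set as a graph over any $n-2$ coordinates; and (3) the observation that, for a species with a single target, all critical stimuli with a positive dose have the same topological index. The third ingredient turns the classical existence argument into an exact count.

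## 2. Notation and Preliminary Results

Throughout, $n\ge3$. We write $b^1,\dots,b^n$ for the standard basis of $\mathbb R^n$, and $y\wedge z$ for the vector of $2\times2$ minors of the matrix $[y\ z]$. We identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\jmath$. The winding number of a planar loop about the origin is denoted by $\operatorname{wind}$.

Every $z\in\mathbb R^n$ is extended to all integer indices by
$$z_{k+n}:=-z_k .$$
We set $\pi_kz:=(z_{k-1},z_k)$.

**Sign variations around a ring.** For $z\ne0$, let $s^-(z)$ and $s^+(z)$ be the least and the greatest number of sign changes in $z_1,\dots,z_n$ that can be obtained by assigning signs to the zero entries. With $s^-(0):=0$ and $s^+(0):=n-1$, let
$$P^k_\pm:=\{z\mid s^\pm(z)\le k-1\}.$$
The cone $P^2_-$ is closed and contains every coordinate plane. The cone $P^2_+$ is open and does not contain $0$.

Let $N^\pm(z)$ be the odd one of the two numbers $s^\pm(z)$ and $s^\pm(z)+1$. Equivalently, $N^\pm$ counts sign changes in $z_1,\dots,z_{n+1}$. The function $N^-$ is lower semicontinuous.

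A vector $z\neq0$ is *regular* if $N^-(z)=N^+(z)$, and we then write $N(z)$ for this number. Regularity means that $z_k=0$ implies $z_{k-1}z_{k+1}<0$, for every $k$. The regular vectors form an open set on which $N$ is locally constant. Those with $N=1$ form $P^2_+$.

**Feedback loops.** Consider
$$\dot x=f(x),\qquad x\in\mathbb R^n,\tag{1}$$
with flow $\varphi_t$ and Jacobian $J(x)$. We call the coordinates *species*. With our index convention, $f$ has the *2-cooperative sign pattern* if each $f_k$ depends only on $(x_{k-1},x_k,x_{k+1})$ and is non-decreasing in $x_{k-1}$ and $x_{k+1}$. Since $x_0=-x_n$, the feedback around the loop is negative.

Species $i$ is *single-target* if $f_{i-1}$ does not depend on $x_i$. The step from $i-1$ to $i$ is then irreversible, and $x_i$ enters only $f_i$ and $f_{i+1}$.

**Assumption 1.** The field $f$ is $C^2$, $L:=\sup_x\|J(x)\|_\infty$ is finite, and:

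- **(A1)** $f$ has the 2-cooperative sign pattern, and $\partial f_k/\partial x_{k-1}\ge c>0$ for all $k$;
- **(A2)** at least one species is single-target;
- **(A3)** all solutions are bounded for $t\ge0$, there is a unique equilibrium $e$, and $A:=J(e)$ is non-singular and has at least two eigenvalues with positive real part.

Assumption 1 is in force in Sections 2 and 3. Lemma 3 explains how to meet it for models given only on a box.

**The variational system.** Let $\mathcal M$ be the closed convex hull of the matrices $J(x)$. Derivatives of solutions of (1), and differences of two solutions, satisfy a system
$$\dot z=M(t)z,\qquad M(t)\in\mathcal M,\tag{2}$$
with $M$ measurable. Let $U(t,s)$ denote its transition matrix.

For even $k<n$, the additive compound $M^{[k]}$ is Metzler. Its entries that move one index forward around the ring are at least $c$, so it is irreducible. Hence, for $t>s$, all $k\times k$ minors of $U(t,s)$ are positive, and $U(t,s)$ maps $P^k_-\setminus\{0\}$ into $P^k_+$ (Weiss and Margaliot, 2021, Theorems 1 and 5). In particular, (1) is strongly 2-cooperative, and
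$$N^+(U(t,s)z)\le N^-(z)\qquad\text{for } t>s,\ z\ne0.\tag{3}$$

By comparison for Metzler systems, the $2\times2$ minors of $U(1,0)$ have a positive lower bound independent of $M$. Thus the closure $\mathcal U$ of the set of all such matrices $U(1,0)$ is a compact set of non-singular matrices with positive $2\times2$ minors. It follows that
$$Q:=\{z\mid Uz\in P^2_+\text{ for all }U\in\mathcal U\}$$
is an open cone containing $P^2_-\setminus\{0\}$.

We use four more known facts.

- **(F1)** There is an $A$-invariant splitting $\mathbb R^n=E^u\oplus E$ with $\dim E^u=2$, $E^u\setminus\{0\}\subset P^2_+$ and $E\cap P^2_-=\{0\}$. The eigenvalues on $E^u$ have strictly larger real parts than those on $E$ (Fusco and Oliva, 1991; Katz et al., 2025, Proposition 3).
- **(F2)** An omega limit set of (1) that does not contain $e$ is a periodic orbit (Weiss and Margaliot, 2021).
- **(F3)** A time-varying linear system with the 2-cooperative sign pattern maps $P^2_-\setminus\{0\}$ into itself, even if it is reducible (Weiss and Margaliot, 2021, Lemma 2 and Theorem 4).
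- **(F4)** An $n\times2$ matrix whose $2\times2$ minors are non-zero and of one sign maps $\mathbb R^2\setminus\{0\}$ into $P^2_+$ (see Ben-Avraham et al., 2020, Proposition 1).

**Slow orbits and the exceptional set.** A periodic orbit is *slow* if it lies in $e+P^2_+$. Let
$$\mathcal R:=\{x\mid \varphi_t(x)-e\in P^2_+\text{ for some }t\},\qquad \mathcal W:=\mathbb R^n\setminus\mathcal R .$$
Both sets are invariant in both time directions. The set $\mathcal R$ is open and contains $e+Q$, while $e\in\mathcal W$.

Every solution in $\mathcal R$ converges to a slow orbit. This is the result of Katz et al. (2024, 2025), and in our setting it can be seen as follows. By (F1) and (A3), there is $t_0>0$ with $|\exp(t_0A)z|\ge3|z|$ on $P^2_-$. So $|\varphi_{t_0}(x)-e|\ge2|x-e|$ for $x\in e+P^2_-$ near $e$. Solutions in $e+P^2_+$ therefore stay away from $e$, and (F2) applies.

Thus the *exceptional set* $\mathcal W$ consists exactly of the states whose solution does not converge to a slow orbit.

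A loop $\gamma$ in $\mathcal R$ is carried into $e+P^2_+$ in finite time, and $\pi_2$ does not vanish on $P^2_+$. We may therefore define
$$\nu(\gamma):=\operatorname{wind}\pi_2(\varphi_t\circ\gamma-e)\qquad\text{for all large }t .$$
This integer is invariant under homotopies in $\mathcal R$.

**Stimuli and resetting types.** Fix a slow periodic solution $p$ with least period $T$. A *phase* is an element $\theta\in\mathbb R/T\mathbb Z$.

**Definition 1.** A *stimulus* is the solution map $S$, from time $0$ to a time $\tau$, of a system $\dot x=g(t,x)$. Here $g$ is piecewise continuous in $t$, is $C^1$ in $x$ with bounded Jacobian, and has the 2-cooperative sign pattern. A phase $\theta$ is *critical* for $S$ if $S(p(\theta))\in\mathcal W$. If no phase is critical, the *type* of $S$ is $\nu(S\circ p)$.

This definition allows additive inputs to all species, and temporary parameter changes that preserve the signs, of any size and duration. Two families act on one species $i$ with a *dose* $a\in\mathbb R$:

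- the *kick* $S_a(x)=x+ab^i$, which corresponds to a constant $g$;
- the *pulse* $S_a$ with shape $\rho:[0,\tau]\to(0,\infty)$, which corresponds to $g=f(x)+a\rho(t)b^i$.

**Definition 2.** A duration $\tau$ is *short for species $i$* if, for every system (2), the solution with $z(0)=b^i$ has $z_i>0$ on $[0,\tau]$.

Since $|z(t)-b^i|_\infty\le\exp(Lt)-1$, every $\tau<(\ln2)/L$ is short.

## 3. Counting the Critical Stimuli

The main result is the following.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $p$ be a slow periodic solution.*

*(i) Every stimulus has at most one critical phase. If it has none, its type is $0$ or $1$.*

*(ii) Let $S_a$ be the kick in a single-target species $i$. There are exactly two pairs $(\theta,a)$ such that $\theta$ is critical for $S_a$. They are $(\theta_i^-,a_i^-)$ and $(\theta_i^+,a_i^+)$, with $a_i^-<0<a_i^+$. The type of $S_a$ is $1$ for $a\in(a_i^-,a_i^+)$, and $0$ for $a\notin[a_i^-,a_i^+]$.*

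*(iii) If $i_1<\dots<i_m$ are the single-target species, then the critical phases of their kicks are distinct and occur in the cyclic order*
$$\theta^+_{i_1},\dots,\theta^+_{i_m},\ \theta^-_{i_1},\dots,\theta^-_{i_m}.$$

*(iv) Statement (ii) also holds for pulses in a single-target species $i$, provided that the shape $\rho$ is $C^1$ and log-concave and the duration $\tau$ is short for species $i$.*

Part (iv) covers rectangular and exponential pulses, with no bound on the dose.

**Remark 1.** Suppose that the orbit of $p$ is hyperbolic and attracting, and that $S\circ p$ lies in its basin. Then $\varphi_t(S(p(\theta)))-p(t+\Theta(\theta))\to0$ uniformly in $\theta$, where $\Theta$ is the new phase. By Lemma 1(a) below, $\nu(S\circ p)=\deg\Theta$. So our type agrees with Winfree's.

**Remark 2.** For $n=3$, Lemma 2 below shows that $\mathcal W$ is an invariant curve homeomorphic to $\mathbb R$. It carries bounded solutions and one equilibrium, so all its solutions converge to $e$. Hence every periodic orbit is slow, and a critical stimulus stops the oscillation. For larger $n$, we claim only that the solution converges to no slow orbit.

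The case $n=3$ also gives a meaning to the six boxes of Katz et al. (2024). The set $\mathcal W\setminus\{e\}$ lies in the open orthants around $e$ with signs $(+,-,+)$ and $(-,+,-)$, and a kick changes only one sign. If all three species are single-target, each of the other six orthants therefore contains exactly one of the six points $p(\theta_i^\pm)$.

The proof of Theorem 1 uses two lemmas. The first adapts the planar projection method of Mallet-Paret and Smith (1990). The graph property in the second has antecedents for 3-dimensional competitive systems (Smith, 1995) and for scalar delay equations (Mallet-Paret and Walther, 1994). We prove both in the form that we need.

**Lemma 1.** *Let $u$ and $v$ be non-constant periodic solutions of (1), not necessarily slow.*

*(a) For every $k$, $\pi_ku$ is a counterclockwise Jordan curve that encloses $\pi_ke$.*

*(b) The vectors $\dot u(t)$ and $u(t)-e$, and the non-zero chords $u(t)-u(s)$, are all regular and have the same value of $N$, denoted by $N_u$.*

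*(c) If the orbits of $u$ and $v$ differ, then $u(t)-v(s)$ is regular and $N(u(t)-v(s))\in\{N_u,N_v\}$.*

**Lemma 2.** *(a) If $x,y\in\mathcal W$, then $x-y\notin Q$.*

*(b) Let $i<j$. For every $x\in\mathbb R^n$ there is a unique $\xi^{ij}(x)=(\xi_1,\xi_2)$ with $x+\xi_1b^i+\xi_2b^j\in\mathcal W$. The map $\xi^{ij}$ is Lipschitz.*

*(c) Every loop $\gamma$ in $\mathcal R$ satisfies $\nu(\gamma)=\operatorname{wind}(\xi^{ij}\circ\gamma)$.*

*(d) If $w\in\mathcal W$ and $z$ is a loop in $P^2_+$, then $w+z$ lies in $\mathcal R$ and $\nu(w+z)=\operatorname{wind}(\pi_2z)$.*

*Proof of Lemma 1.*

*Step 1: regularity.* Let $z$ be $\dot u$, or a non-zero difference between $u$ and a periodic or constant solution. For each $s$ there are $t_\ell\to\infty$ with $z(t_\ell)\to z(s)$. For $t>s$, lower semicontinuity and (3) give
$$N^-(z(s))\le\liminf_\ell N^-(z(t_\ell))\le N^-(z(t))\le N^+(z(t))\le N^-(z(s)).$$
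So $z(t)$ is always regular, and $N(z(t))$ is constant. Letting $s\to t$ in $(u(s)-u(t))/(s-t)$ shows that all non-zero chords have the same $N$ as $\dot u$.

*Step 2: a family of Jordan curves.* For $\sigma=k+\lambda$, with $k\in\mathbb Z$ and $\lambda\in[0,1]$, define
$$\Pi_\sigma z:=\jmath^{\,k}\big[(1-\lambda)z_{k-1}+\jmath z_k-\lambda z_{k+1}\big].$$
This is continuous in $\sigma$ and does not vanish on regular vectors. Moreover, $\Pi_k=\jmath^{\,k}\pi_k$ and $\Pi_{\sigma+n}=-\jmath^{\,n}\Pi_\sigma$.

For regular $z$, the change of argument satisfies
$$\big[\arg\Pi_\sigma z\big]_{\sigma=0}^{\sigma=n}=\tfrac{\pi}{2}\,\big(n-2N(z)\big).\tag{4}$$
Indeed, by continuity we may assume that $z$ has no zero entry. Put $\varepsilon_k:=\operatorname{sign}(z_kz_{k+1})$. On $[k,k+1]$, the point $\Pi_\sigma z$ advances by $(\varepsilon_{k-1}+\varepsilon_k)/2$ quadrants, and these numbers sum to $n-2N(z)$.

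By Step 1, each $\gamma_\sigma:=\Pi_\sigma u$ is a Jordan curve with non-vanishing tangent. It avoids $\Pi_\sigma e$ and the projection of every other periodic orbit. By continuity, all the curves $\gamma_\sigma$ have the same orientation.

Let $i$ be single-target. At each zero of $\dot u_{i-1}$, the derivative $\ddot u_{i-1}$ has the sign of $\dot u_{i-2}\ne0$. So the tangent of $\pi_{i-1}u$ crosses the horizontal axis only counterclockwise, and it does cross it. By the theorem of turning tangents, the common orientation is counterclockwise.

*Step 3: the equilibrium is enclosed.* Let $D_k$ be the closed disc bounded by $\pi_ku$, so that $D_{k+n}=-D_k$. By (A1), the equation $f_k(w_{k-1},w_k,w_{k+1})=0$ defines a continuous map of the plane
$$R_k:(w_k,w_{k+1})\mapsto(w_{k-1},w_k).$$

We claim that $R_k(D_{k+1})\subset D_k$. By Sard's theorem and continuity, it suffices to consider interior points of $D_{k+1}$ for which $w_k$ is a regular value of $u_k$. We may also assume that $(w_{k-1},w_k)\notin\partial D_k$.

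Put $z_j:=u_j-w_j$ for $j=k-1,k,k+1$. At a zero of $z_k$, the numbers $\dot z_k$, $z_{k-1}$ and $z_{k+1}$ are non-zero, and $\dot z_k$ is a non-negative combination of $z_{k-1}$ and $z_{k+1}$. So at least one of these two has the sign of $\dot z_k$. Summing over the zeros in one period gives
$$\operatorname{wind}(z_{k-1},z_k)-\operatorname{wind}(z_k,z_{k+1})=\tfrac12\sum\big[\operatorname{sign}(z_{k-1}\dot z_k)+\operatorname{sign}(z_{k+1}\dot z_k)\big]\ge0 .$$
The second winding number is $1$, so $(w_{k-1},w_k)\in D_k$, as claimed.

The map $y\mapsto R_1\circ\dots\circ R_n(-y)$ thus sends $D_1$ into itself. By Brouwer's theorem it has a fixed point, which yields an equilibrium $w$ with $\pi_1w\in D_1$. By (A3), $w=e$. Since $\Pi_\sigma e$ never meets $\gamma_\sigma$, it is enclosed for all $\sigma$. This proves (a).

*Step 4: the value of $N$.* Let $w$ be $e$ or a point of another periodic orbit, and suppose that $\gamma_\sigma$ encloses $\Pi_\sigma w$ for one, and hence every, $\sigma$. We show that
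$$N(u(t)-w)=N(\dot u(t)).\tag{5}$$

Let $\gamma$ be a counterclockwise $C^1$ Jordan curve with non-vanishing tangent, and fix $t$. The interior of $\gamma$ is simply connected. So $\zeta\mapsto\arg\big(\dot\gamma(t)/(\gamma(t)-\zeta)\big)$ has a unique continuous branch there that equals $\pi/2$ on the inner normal near $\gamma(t)$.

This branch is unchanged by rotations of the plane. It is also continuous in $(\gamma,\zeta)$ for the $C^1$ topology. Indeed, a short inner normal segment, and a path joining it to $\zeta$, stay inside the curve under small perturbations.

Evaluating the branch at $(\gamma_\sigma,\Pi_\sigma w)$ gives a continuous argument of $\Pi_\sigma\dot u(t)/\Pi_\sigma(u(t)-w)$ that has equal values at $\sigma=0$ and $\sigma=n$. Now (4) gives (5).

Taking $w=e$ completes (b). In (c), the curves $\Pi_0u$ and $\Pi_0v$ are disjoint and both enclose $\Pi_0e$, so one encloses the other. Apply (5) to the outer one. ∎

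*Proof of Lemma 2.*

(a) Suppose that $x,y\in\mathcal W$ and $x-y\in Q$. After flowing for one time unit, we may assume that $x-y\in P^2_+$. Then $\varphi_s(x)-y\in P^2_+$ for $|s|\le s_0$, with some $s_0>0$.

Let $Z\subset\mathcal W\times\mathcal W$ be the compact closure of $\{(\varphi_t(x),\varphi_t(y))\mid t\ge0\}$. By 2-cooperativity,
$$\varphi_s(x')-y'\in P^2_-\qquad\text{for all }(x',y')\in Z,\ |s|\le s_0.\tag{6}$$

Suppose first that $(e,e)\in Z$. Choose points $(x^\ell,y^\ell)$ on the forward orbit of $(x,y)$ that tend to $(e,e)$, and put $r_\ell:=|x^\ell-e|+|y^\ell-e|>0$. Along a subsequence,
$$(x^\ell-e)/r_\ell\to\zeta,\qquad (y^\ell-e)/r_\ell\to\eta,\qquad |\zeta|+|\eta|=1.$$
Since $x^\ell\in\mathcal W$ and $P^2_+$ is open, $\exp(tA)\zeta$ never enters $P^2_+$. By (F1), $\zeta\in E$. Likewise $\eta\in E$. Dividing (6) by $r_\ell$ and passing to the limit gives
$$\exp(sA)\zeta-\eta\in P^2_-\cap E=\{0\}\qquad\text{for }|s|\le s_0.$$
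Hence $\zeta=\eta\neq0$ and $A\zeta=0$, which contradicts (A3).

Thus $(e,e)\notin Z$. Take $(x',y')$ in a minimal subset of $Z$ for the product flow. The two projections of this subset are minimal sets. By (F2), each is $\{e\}$ or a periodic orbit.

If one of $x',y'$ equals $e$, then (6) with $s=0$ puts the other in $\mathcal R$. Otherwise, choose $|s|\le s_0$ with $\varphi_s(x')\ne y'$. By (6) and Lemma 1(b),(c), one of the two orbits has $N=1$, and so is slow. Both cases contradict $x',y'\in\mathcal W$.

(b) Uniqueness follows from (a), because $\operatorname{span}(b^i,b^j)\setminus\{0\}\subset Q$.

For existence, let $\kappa_r(\vartheta):=r(b^i\cos\vartheta+b^j\sin\vartheta)$. The loops $e+\kappa_r$, $r>0$, are homotopic in $\mathcal R$, and $\varphi_1$ carries them into $e+P^2_+$. As $r\to0$,
$$r^{-1}\pi_2\big(\varphi_1(e+\kappa_r)-e\big)\to\pi_2\exp(A)\kappa_1 .$$
The limit has winding number $1$, because the $2\times2$ minors of $\exp(A)$ are positive. So $\nu(e+\kappa_r)=1$.

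Now fix $x$. For large $r$, the loops $\lambda(x-e)+\kappa_r$ lie in $Q$ for all $\lambda\in[0,1]$. Hence $\nu(x+\kappa_r)=1$, and the flat disc bounded by $x+\kappa_r$ must meet $\mathcal W$.

Let $\hat x\in\mathbb R^{n-2}$ be $x$ with entries $i$ and $j$ deleted. The complement of $Q$ is a closed cone that meets $\operatorname{span}(b^i,b^j)$ only at $0$. So (a) gives $|x-y|\le C|\hat x-\hat y|$ on $\mathcal W$, for some constant $C$. Thus $\mathcal W$ is a Lipschitz graph over $\hat x$, and $\xi^{ij}$ is Lipschitz.

(c) The homeomorphism $x\mapsto(\hat x,\xi^{ij}(x))$ carries $\mathcal R$ onto $\mathbb R^{n-2}\times(\mathbb R^2\setminus\{0\})$. On the loop $e+\kappa_1$ we have $\xi^{ij}=-(\cos\vartheta,\sin\vartheta)$. So every loop in $\mathcal R$ is homotopic to a multiple of $e+\kappa_1$, and on this loop both sides of the formula equal $1$.

(d) By (b), $\mathcal W$ is path connected. Slide $w$ to $e$ inside $\mathcal W$. By (a), the loop stays in $\mathcal R$. Finally, $\nu(e+z)=\operatorname{wind}(\pi_2z)$, because $e+P^2_+$ is forward invariant. ∎

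*Proof of Theorem 1.*

(i) Let $S^t$, $0\le t\le\tau$, be the solution maps that join the identity to $S$. By Lemma 1(b), the non-zero chords of $p$ lie in $P^2_+$. By (F3), those of $S^t\circ p$ lie in $P^2_-\setminus\{0\}$. Lemma 2(a) then shows that at most one point of $S\circ p$ belongs to $\mathcal W$.

Fix $t'>0$. The non-zero chords of $\varphi_{t'}\circ S^t\circ p$ lie in $P^2_+$, where $\pi_2$ does not vanish. So the curves $\pi_2(\varphi_{t'}\circ S^t\circ p)$, $0\le t\le\tau$, form a continuous family of Jordan curves. The first is counterclockwise by Lemma 1(a), and hence so is the last. Its winding number about any point off the curve is $0$ or $1$. Taking $t'$ large proves (i).

(ii) The relabelling $x\mapsto(x_2,\dots,x_n,-x_1)$ preserves Assumption 1 and the cones $P^2_\pm$. It also preserves $\nu$, by the homotopy $\Pi_\sigma$. We may therefore take $i=1$.

Write $\xi^{12}(p(\theta))=(\alpha(\theta),\beta(\theta))$. By Lemmas 1(a) and 2(c), this planar loop avoids the origin and has winding number $1$. Also,
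$$\xi^{12}(p(\theta)+ab^1)=(\alpha(\theta)-a,\ \beta(\theta)).\tag{7}$$
So $(\theta,a)$ is critical exactly when $\beta(\theta)=0$ and $a=\alpha(\theta)$.

Let $(\theta,a)$ be critical, so that $a\ne0$. The solution $q(t):=\varphi_t(p(\theta)+ab^1)$ lies in $\mathcal W$ for all real $t$. Since $x_1$ enters only $f_1$ and $f_2$,
$$q(t)=p(\theta+t)+(a+td_1)b^1+td_2b^2+o(t)\qquad\text{as }t\to0,$$
where $d_k:=f_k(p(\theta)+ab^1)-f_k(p(\theta))$. By (A1), $d_2$ has the sign of $a$. Applying the Lipschitz map $\xi^{12}$, which vanishes at $q(t)$, gives
$$\beta(\theta+t)=td_2+o(t).$$

Thus, whenever the loop $(\alpha,\beta)$ meets the horizontal axis, it crosses it counterclockwise about the origin. Its winding number is $1$, so it meets each of the two half-axes exactly once. This gives the two critical pairs.

By (7) and Lemma 2(c), the type of $S_a$ is the winding number of $(\alpha,\beta)$ about $(a,0)$. This is $1$ between the two crossings and $0$ beyond them.

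(iii) Let $i<j$ be single-target. The loop $\xi^{ij}\circ p$ has winding number $1$. By (ii), it meets each of the four half-axes exactly once. It must therefore meet them in counterclockwise order, which is $\theta_i^+,\theta_j^+,\theta_i^-,\theta_j^-$.

Taking $i=i_1$ shows that all the other phases $\theta_j^+$ lie on the arc from $\theta_{i_1}^+$ to $\theta_{i_1}^-$, and all the other phases $\theta_j^-$ on the complementary arc. The remaining pairs $i<j$ fix the order within each arc.

(iv) Again take $i=1$, and let $X(\theta,a):=S_a(p(\theta))$.

*Step 1: impulse responses.* Species $1$ is single-target, so in (2) the vector $(z_2,\dots,z_n)$ solves a Metzler system that is driven by $z_1$ through $z_2$ alone. Since $\tau$ is short,
$$U(t,s)b^1\ \text{ has positive entries for }0\le s<t\le\tau.\tag{8}$$
For small $t-s$, uniformly in $M$, the first entry is at least $\frac12$. The $k$th entry is then at least $\frac12\exp(-L(t-s))\,(c(t-s))^{k-1}/(k-1)!$. Hence the entries of $\int_0^\tau\rho(s)U(\tau,s)b^1\,ds$ have a positive lower bound that is independent of $M$.

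*Step 2: large doses.* During the pulse, $x-e$ solves a system (2) with the added input $a\rho b^1$. So
$$X(\theta,a)-e=U(\tau,0)(p(\theta)-e)+a\int_0^\tau\rho(s)U(\tau,s)b^1\,ds .$$
The first term is bounded uniformly in $\theta$ and $a$. For large $|a|$, all entries of $X(\theta,a)-e$ therefore have the sign of $a$, for every $\theta$. Such a pulse has no critical phase and has type $0$.

*Step 3: the index of a critical pair.* Let $(\theta_0,a_0)$ be critical. Then $a_0\neq0$. Let $x(t)$ be the stimulated solution, let $U$ be the transition matrix for $M(t)=J(x(t))$, and put $v(s):=U(\tau,s)b^1$. Consider the $C^1$ map
$$Y(h_1,h_2):=\varphi_{-h_1}\big(X(\theta_0+h_1,a_0+h_2)\big).$$

The velocity $y=\dot x$ solves $\dot y=J(x)y+a_0\rho'b^1$, with
$$y(0)=\dot p(\theta_0)+a_0\rho(0)b^1,\qquad y(\tau)=f(x(\tau))+a_0\rho(\tau)b^1 .$$
By variation of constants, the partial derivatives of $Y$ at $0$ are
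$$Y_1=U(\tau,0)\dot p(\theta_0)-f(x(\tau))=a_0\Big(\rho(\tau)v(\tau)-\rho(0)v(0)-\int_0^\tau\rho'v\,ds\Big),$$
$$Y_2=\int_0^\tau\rho v\,ds .$$

For $s<t$, let $G(s,t):=v(t)\wedge v(s)$. By the Cauchy–Binet formula,
$$G(s,t)=U(\tau,t)^{(2)}\big(b^1\wedge U(t,s)b^1\big),$$
where $U^{(2)}$ is the matrix of $2\times2$ minors of $U$. By (8), the entries of $G(s,t)$ are non-negative, and they are all positive if $t<\tau$. Expanding the wedge product gives
$$\begin{aligned}\frac{Y_1\wedge Y_2}{a_0}={}&\rho(\tau)\int_0^\tau\rho(s)G(s,\tau)\,ds+\rho(0)\int_0^\tau\rho(t)G(0,t)\,dt\\&+\iint_{s<t}\big(\rho'(s)\rho(t)-\rho(s)\rho'(t)\big)G(s,t)\,ds\,dt .\end{aligned}$$
The last integrand is non-negative, because $\rho'/\rho$ is non-increasing. So all $2\times2$ minors of $[Y_1\ Y_2]$ are non-zero and have the sign of $a_0$.

By (F4), $Y(h)-Y(0)\in P^2_+$ for all small $h\ne0$. By Lemma 2(d), these points $Y(h)$ lie in $\mathcal R$, and $Y$ maps a small counterclockwise circle to a loop with $\nu=\operatorname{sign}a_0$. Since $\mathcal R$ is invariant, the flow gives a homotopy in $\mathcal R$ from $Y$ to $X$. So the critical pair is isolated, and a small circle around it has $\nu=\operatorname{sign}a_0$ under $X$ as well.

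*Step 4: the count.* Let $a$ be a dose with no critical phase. Consider the cylinder of all phases and all doses between $0$ and $a$. It contains a finite number $m(a)$ of critical pairs. Remove a small open disc around each of them.

For large $t$, the map $\pi_2(\varphi_t\circ X-e)$ has no zero on the remaining compact surface, so its winding numbers along the oriented boundary sum to zero. The pulse $S_0=\varphi_\tau$ has type $1$. For either sign of $a$, Step 3 therefore gives
$$\text{type of }S_a=1-m(a).$$
By Step 2, $m(a)=1$ for all large $|a|$. This proves (iv). ∎

The count in Theorem 1(ii) fails for a species with two targets.

**Example 1.** Fix an odd integer $m\ge1$. We construct a system with $n=3$ that satisfies Assumption 1 and has exactly $m$ critical positive kicks in species $3$.

Start with the planar system $\dot u=v+\chi(u^2+v^2)u$, $\dot v=-u$. Here $\chi$ is smooth, positive on $[0,1)$, negative on $(1,\infty)$, and eventually constant. Solutions are bounded, the only equilibrium is a hyperbolic source at the origin, and the unit circle is a periodic orbit.

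Apply a diffeomorphism that preserves $v$ and is the identity outside a compact subset of $\{u>0\}$. Then rescale time on that subset to restore $\dot v=-u$. The result is a system
$$\dot u=H(u,v),\qquad \dot v=-u,$$
where $H$ has bounded derivatives. In this way, the right half of the circle can be replaced by any smooth graph $u=\psi(v)>0$, $|v|<1$, that agrees with it near $v=\pm1$. Choose $\psi$ so that the orbit meets the half-line $v=-2u$, $u>0$, in exactly $m$ points, transversally.

Add the equation $\dot\sigma=-\Lambda\sigma$, and define $y\in\mathbb R^3$ by
$$\sigma=y_1+y_2+y_3,\qquad u=y_2-\sigma/2,\qquad v=y_3-\sigma/(2\Lambda).$$
Then
$$\dot y_1=y_2-H-\Lambda\sigma/2,\qquad \dot y_2=H-\Lambda\sigma/2,\qquad \dot y_3=-y_2 .$$
For large $\Lambda$, all first partial derivatives of the first two right-hand sides are at most $-1$. So Assumption 1 holds for $x=(y_1,-y_2,y_3)$, with species $1$ single-target. By Remark 2, $\mathcal W=\{u=v=0\}$.

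A kick of dose $a$ in species $3$ is critical exactly when the orbit is at the point $(u,v)=a\big(\tfrac12,\,-1+\tfrac1{2\Lambda}\big)$. For large $\Lambda$, transversality gives exactly $m$ such points with $a>0$.

Finally, the global bounds in Assumption 1 can be arranged for systems given on a box.

**Lemma 3.** *Let $f$ be $C^2$ and satisfy (A1) and (A2) near a compact box $\mathcal B=\{x\mid\underline x\le x\le\overline x\}$. Suppose that $f$ points strictly inward on every face of $\mathcal B$, and that $\mathcal B$ contains a unique equilibrium, whose Jacobian is as in (A3). Then $f|_{\mathcal B}$ extends to a field that satisfies Assumption 1 and in which single-target species remain single-target.*

*Proof.* Choose a slightly larger box $\mathcal B'$ on which (A1) and (A2) hold, with $f_k<0$ where $x_k\ge\overline x_k$, and $f_k>0$ where $x_k\le\underline x_k$. Let $r(x)=(r_k(x_k))_k$ be a smooth map into $\mathcal B'$ such that $r_k$ is the identity on $[\underline x_k,\overline x_k]$ and $0\le r_k'<1$ elsewhere. Put $d:=x-r(x)$ and
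$$\tilde f_k(x):=f_k(r(x))-2d_k+d_{k-1}.$$
This field has a bounded Jacobian, satisfies (A1) with the constant $\min(c,1)$, and adds no backward coupling.

If $x\notin\mathcal B$ and $k$ maximizes $|d_k|$, then $d_k\tilde f_k(x)<0$. So there are no new equilibria, and the compact boxes $\{|d|_\infty\le R\}$, $R>0$, are forward invariant. ∎

## 4. Two Case Studies

We return to the two models considered by Katz et al. (2024). Their corollaries for these models assert convergence to a periodic orbit from every state in an invariant box other than $e$. By Remark 2, the curve $\mathcal W$ must be excluded too. Their main theorem is not affected. We now show that adding a single species can bring the state onto this curve.

### 4.1 The Goodwin oscillator

Consider, on the positive orthant,
$$\dot x_1=-\alpha_1x_1+h(x_n),\qquad \dot x_k=-\alpha_kx_k+x_{k-1},\quad k=2,\dots,n,\tag{9}$$
where $\alpha_k>0$, $h(x)=1/(1+x^m)$, and $m$ is a positive integer. Let $K:=\max_{x\ge0}|h'(x)|$.

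Every species is single-target. At the unique equilibrium $e$, the characteristic polynomial is $\prod_k(s+\alpha_k)+|h'(e_n)|$, which has no root in $[0,\infty)$. So $J(e)$ is non-singular, and if it is unstable, it has at least two unstable eigenvalues.

**Corollary 1.** *Suppose that $J(e)$ is unstable. Fix a slow periodic orbit of (9) and a species $i$. Among the kicks in species $i$ with $a>0$, exactly one pair $(\theta,a)$ is critical. Smaller positive doses have type $1$, and larger doses have type $0$. The same holds for pulses with a fixed $C^1$ log-concave shape whose duration satisfies*
$$K\exp(\alpha_i\tau)\,\tau^n<n!\,.\tag{10}$$
*For $n=3$, the critical pair is the only one with $a>0$ after which the solution converges to $e$.*

*Proof.* First let $a\to\infty$. Then $x_i,\dots,x_n$ tend to infinity, uniformly in the phase and on compact subsets of $t>0$. So $h(x_n)\to0$, and $x_1,\dots,x_{i-1}$ approach solutions of the unforced, decaying chain.

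Hence there is a time after the stimulus at which, for all large $a$ and all phases, $x_k<e_k$ for $k<i$ and $x_k>e_k$ for $k\ge i$. This orthant is convex and lies in $e+P^2_+$. So all large doses have type $0$.

Fix such a dose $\bar a$. The stimulated states for $0\le a\le\bar a$ form a compact subset of the open orthant. Enclose it in a box with
$$\overline x_1>1/\alpha_1,\quad \overline x_k>\overline x_{k-1}/\alpha_k,\quad 0<\underline x_1<h(\overline x_n)/\alpha_1,\quad 0<\underline x_k<\underline x_{k-1}/\alpha_k$$
for $k\ge2$. This box is forward invariant for (9).

Modify $h$ outside $[\underline x_n,\overline x_n]$ so that $-K\le h'\le-c$ on $\mathbb R$, and $h'=-c$ outside a compact set, where $0<c<\prod_k\alpha_k$. The loop gain at infinity is then less than $1$, so solutions are bounded. The equilibrium is still unique, and Assumption 1 holds.

It remains to check that (10) makes $\tau$ short. Let $z$ solve (2) with $z(0)=b^i$. While $z_i>0$, the entries $z_{i+1},\dots,z_{i+n-1}$ are non-negative, and so $z_i\le1$. Integrating around the loop gives
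$$\dot z_i\ge-\alpha_iz_i-Kt^{n-1}/(n-1)!\,.$$
Hence $\exp(\alpha_it)z_i(t)\ge1-K\exp(\alpha_it)t^n/n!$, which is positive on $[0,\tau]$.

Theorem 1 now applies, and $a_i^+<\bar a$ because $\bar a$ has type $0$. Since $\bar a$ can be taken arbitrarily large, the count follows. The last assertion follows from Remark 2. ∎

**Example 2.** Katz et al. (2024) take $n=3$, $(\alpha_1,\alpha_2,\alpha_3)=(0.5,0.4,0.6)$ and $m=10$, for which $J(e)$ is unstable. Here $K=\frac{99}{40}\left(\frac{11}{9}\right)^{1/10}<2.53$, so (10) holds for all three species whenever $\tau\le1$. For each periodic orbit, each species and each such duration, exactly one phase and one positive rate of a constant infusion stop the oscillator.

### 4.2 The Field–Noyes model

The model of Field and Noyes (1974) is
$$\begin{aligned}\dot x_1&=s(x_2-x_1x_2+x_1-qx_1^2),\\ \dot x_2&=s^{-1}(\mu x_3-x_2-x_1x_2),\\ \dot x_3&=w(x_1-x_3),\end{aligned}\tag{11}$$
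with $s,\mu,w>0$ and $0<q<1$. The variable $x_2$ represents bromide, and $x_3$ the oxidized catalyst.

The set $\Omega:=\{1<x_1<1/q,\ x_2>0,\ x_3>0\}$ is forward invariant and contains a unique equilibrium $e$. Katz et al. (2024) show that $\det J(e)<0$, so that instability gives two unstable eigenvalues. In the coordinates $(x_3,x_2,-x_1)$, the system has the 2-cooperative sign pattern on $\Omega$, with positive forward couplings. Both $x_2$ and $x_3$ are single-target.

**Corollary 2.** *Suppose that $J(e)$ is unstable, and fix a periodic orbit of (11) in $\Omega$. There is exactly one pair of a phase and a positive dose such that the kick in $x_2$ makes the solution converge to $e$. Smaller positive doses have type $1$, and larger doses have type $0$. The same holds for $x_3$.*

*Proof.* Every compact subset of $\Omega$ lies in a box to which Lemma 3 applies. To build one, take $\overline x_1=1/q$ and choose, in turn,
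$$\overline x_3>1/q,\qquad \overline x_2>\mu\overline x_3/2,\qquad 0<\underline x_3<1,\qquad 0<\underline x_2<\frac{\mu\underline x_3}{1+1/q},$$
and finally $\underline x_1>1$ close enough to $1$.

For either kick, let $a\to\infty$. Since $x_1\le1/q$, we have $x_2\to\infty$, uniformly in the phase and on compact subsets of $t>0$. The first equation then gives $x_1\to1$ in the same sense.

For large $a$, it follows that $x_2>e_2$ and $x_1<e_1$ at time $1$, for all phases. In the new coordinates, the deviation from $e$ has signs $(*,+,+)$. Such vectors form a convex subset of $P^2_+$, so the type is $0$.

Apply Lemma 3, Theorem 1(ii) and Remark 2 to a box that contains all the kicked states up to an arbitrarily large dose. ∎

For this model, the uniqueness of quenching by bromide or by the oxidized catalyst therefore holds throughout the unstable parameter range, including the relaxation regime.

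## 5. Discussion

For the loops covered by Assumption 1, the sign pattern determines the topology of phase resetting. Only types 0 and 1 occur, and a kick or a short log-concave pulse in a single-target species changes the type exactly once for each sign of the dose.

These statements can be tested without knowing the kinetics. Two critical positive kicks, or a return from type 0 to type 1 as a kick grows, rule out every such loop in which the kicked species has a single target. Theorem 1(iii) also allows the order of the single-target species to be read from their critical phases. This complements the use of the order of concentration peaks by Pigolotti et al. (2007), and it does not require the kicked species to be measured.

Two questions remain open here. The first is whether a rectangular pulse of fixed long duration can have several critical positive doses, since our index computation depends on (8). The second is whether the count extends to feedback loops with delays.
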